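# Critical sample sizes for testing conditional multiple index densities with normal predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a sample reveals about a conditional multiple index density when it is too small to estimate any direction. The $p$ predictors are standard normal, the directions are unknown, and the densities are fixed but otherwise arbitrary. The answer is given by contracting averaged derivatives of the density along trees. The critical sample size for distinguishing two inequivalent densities is $p^{1-1/k}$, where $k$ is the number of vertices of the smallest tree on which they differ, and it is $p$ if no such tree exists. Every tree shape occurs. We also find the critical sample size for testing the structural dimension against any fixed alternative. It is always one of $p^{1/2},p^{3/4},p^{5/6},\dots$ or $p$.

*Key words and phrases.* Central subspace, conditional density function, minimax testing, Stein's lemma, structural dimension.

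## 1 Introduction

Many regression problems have more predictors than observations. Sufficient dimension reduction (Cook, 1998) assumes that the response $Y$ depends on $X\in\mathbb R^p$ through a few linear combinations, so that

$$f_{Y|X}(y|x)=f(y|B^\tau x) \tag{1.1}$$

for a $p\times d$ matrix $B$, where $\tau$ denotes transposition. The smallest possible column space of $B$ is the central subspace, and its dimension is the structural dimension.

Estimators of the central subspace include sliced inverse regression (Li, 1991) and density-MAVE (Xia, 2007). Zhang, He, Lu and Wen (2018) start from Stein's identity for standard normal predictors,

$$D_B(y):=E[Xf_{Y|X}(y|X)]=E[\nabla_x f_{Y|X}(y|X)], \tag{1.2}$$

and form the kernel matrix $D_B=E[D_B(\tilde Y)D_B^\tau(\tilde Y)]$, with $\tilde Y$ a copy of $Y$. They thus learn about $B$ without estimating $f$. They choose the dimension from the estimated kernel matrix, and leave diverging $p$ for further study.

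We ask the reverse question. When $n=o(p)$, no direction can be estimated (see Lin, Zhao and Liu, 2018, for sliced inverse regression, and Step 3.2 below in general). *What can still be learned about $f$? In particular, can one tell that there are directions which the kernel matrix misses?*

Earlier work treats special features of $f$. The signal strength of a linear model can be estimated from $n\gg\sqrt p$ observations (Dicker, 2014; Verzelen and Gassiat, 2018). Kong and Valiant (2018) treat linear and logistic models with path-shaped $U$-statistics, and exponents $1-1/k$ appear there as the price of an unknown covariance matrix. For $n$ proportional to $p$, Chen, Liu and Mukherjee (2024) study known links, and Sawaya, Uematsu and Imaizumi (2024) estimate a monotone single-index link. For several indices, the staircase theory describes the order in which directions can be recovered (Troiani et al., 2025; Damian, Lee and Bruna, 2025), at sample sizes of order at least $p$.

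In this paper we find the critical sample size for every pair of inequivalent densities, assuming standard normal predictors and a fixed number of indices. No smoothness or rank condition is needed. The relevant features of $f$ are indexed by trees, and the spectrum of the kernel matrix comes from the tree with two vertices. One consequence is that directions missed by the kernel matrix can never be detected from $o(p^{3/4})$ observations. This order is sharp.

Tree polynomials and tensor contractions are familiar from the study of low-degree algorithms (Montanari and Wein, 2022; Kunisky, Moore and Wein, 2024). Rush et al. (2023) obtain low-degree bounds for testing between two planted graph models. Our lower bounds hold for all tests, even though both hypotheses may be far from independence.

Section 2 defines the tree values and states the results. Section 3 works out examples, and Section 4 discusses what remains open. The proofs are in the Appendix.

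## 2 Methodology development

### 2.1 The population level

We use two conditions throughout.

- (A1) $X\sim N(0,I_p)$, and the unknown matrix $B$ in (1.1) is a *frame*, that is, $B^\tau B=I_d$.
- (A2) $f(y|z)$ is a conditional density with respect to a $\sigma$-finite measure on $\mathbb R$. Neither $d$ nor $f$ varies with $p$.

Put $Z=B^\tau X$. We allow $f$ to ignore some coordinates, so any two densities can be given the same $d$. They are *equivalent* if $f_1(y|z)=f_0(y|Oz)$ almost everywhere for an orthogonal matrix $O$. Equivalent densities define the same family of laws of $(X,Y)$.

Let $\varphi$ be the standard normal density in any dimension, and let $H_l=(-1)^l\nabla^l\varphi/\varphi$ be the Hermite tensor of order $l$. Its entries are the Hermite polynomials $H_\alpha$ with $|\alpha|=l$, and $EH_\alpha(Z)^2=\alpha!$. For bounded measurable $\phi$, define

$$A_l(\phi)=E[\phi(Y)H_l(Z)].$$

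For sufficiently regular $f$ this equals $\int\phi(y)E[\nabla_z^lf(y|Z)]\,dy$. Identity (1.2) extends to

$$E[\phi(Y)H_l(X)]=B^{\otimes l}A_l(\phi). \tag{2.1}$$

A *marked tree* $T$ is a finite tree with a measurable function $\phi_v:\mathbb R\to[-1,1]$ at each vertex $v$. Write $|T|$ for its number of vertices. Place the symmetric tensor $A_{\deg v}(\phi_v)$ at $v$ and contract one pair of indices along each edge. The resulting number is the *tree value* $W_f(T)$. Equivalent densities have the same tree values.

If $T$ has a root with mark $\phi$ and branches $T_1,\dots,T_l$, define recursively

$$u_f(T)=A_{l+1}(\phi)[u_f(T_1),\dots,u_f(T_l),\,\cdot\,]\in\mathbb R^d .$$

Writing $T\sim T'$ for the tree obtained by joining two roots with an edge, we have

$$W_f(T)=A_l(\phi)[u_f(T_1),\dots,u_f(T_l)],\qquad W_f(T\sim T')=u_f(T)^\tau u_f(T'). \tag{2.2}$$

For $0\le r\le\infty$, let

$$\mathcal V_r=\operatorname{span}\{u_f(T):|T|\le r\},\qquad f^{[r]}(y|z)=E[f(y|Z)\mid P_rZ=P_rz],$$

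where $P_r$ is the projection onto $\mathcal V_r$. Thus $f^{[r]}$ discards all directions outside $\mathcal V_r$.

**Theorem 2.1.** *Assume* (A1)–(A2).

1. *The increasing spaces $B\mathcal V_r$ lie in the central subspace. If $D_B$ is finite, its column space is $B\mathcal V_1$.*
2. *The densities $f$ and $f^{[r]}$ have the same value on every marked tree with at most $2r+1$ vertices.*

The limit $\mathcal V_\infty$ corresponds to the first-order staircase of the papers cited above. The grading by tree size is what determines the sample sizes below.

### 2.2 Estimation procedures and asymptotic results

Let $(X_i,Y_i)$, $i\le n$, be independent observations from (1.1). Given a marked tree with $k\le n$ vertices, assign disjoint blocks of $\lfloor n/k\rfloor$ observations to its vertices. Let $\hat A_v$ be the average of $\phi_v(Y_i)H_{\deg v}(X_i)$ over the block of $v$, and let $\hat W(T)$ be the contraction of these tensors along $T$.

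**Theorem 2.2.** *Under* (A1)–(A2), *$\hat W(T)$ is unbiased for $W_f(T)$, and*

$$\operatorname{Var}\hat W(T)\le C_k\,n^{-1}(1+p/n)^{k-1},$$

*where $C_k$ depends only on $k=|T|$.*

Trees with $k$ vertices can therefore be evaluated once $n\gg p^{1-1/k}$. Our main theorem says that, below this size, the sample reveals nothing about $f$ beyond the smaller trees. Let $Q_f$ be the law of the sample when $B$ is a uniformly distributed frame.

**Theorem 2.3.** *Assume* (A1)–(A2).

1. *Let $k\ge2$. If $W_{f_0}(T)=W_{f_1}(T)$ whenever $|T|<k$, then*
$$\|Q_{f_0}-Q_{f_1}\|_{TV}\le C\,\big(n/p^{1-1/k}\big)^{1/2},$$
*where $C$ depends only on $d$ and $k$.*
2. *If all tree values agree, then $\|Q_{f_0}-Q_{f_1}\|_{TV}\to0$ whenever $n=o(p)$.*

The *risk* of a testing problem is the infimum over tests of the sum of the two worst-case error probabilities. The worst case is taken over all frames and all densities in the hypothesis. We call $N_p$ the *critical sample size* if, as $p\to\infty$, the risk tends to $0$ when $n/N_p\to\infty$ and to $1$ when $n/N_p\to0$. We use the conventions $\min\emptyset=\infty$ and $1/\infty=0$.

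**Theorem 2.4.** *Assume* (A1)–(A2), *and let $f_0$ and $f_1$ be inequivalent. The critical sample size for testing $f_0$ against $f_1$ is $p^{1-1/k}$, where*

$$k=\min\{|T|:W_{f_0}(T)\ne W_{f_1}(T)\}.$$

**Theorem 2.5.** *Assume* (A1)–(A2), *and let $f$ have structural dimension greater than $d_0\ge0$. The critical sample size for testing the class of all densities of structural dimension at most $d_0$ against $f$ is $p^{1-1/(2r)}$, where*

$$r=\min\{j:\dim\mathcal V_j>d_0\}.$$

Thus, when $p^{1-1/(2r)}\ll n\ll p^{1-1/(2r+2)}$, the existence of exactly $\dim\mathcal V_r$ indices can be established. For $p^{1/2}\ll n\ll p^{3/4}$ this number is the rank of the kernel matrix, and no method can establish more.

## 3 Examples

**Example 1.** Let $Y=I(Z_1>a,\ Z_2>b)$, and test whether a single index suffices. For a binary response and $l\ge1$, each $A_l(\phi)$ is a multiple of $E[H_l(Z)|Y=1]$. With $\lambda_a=\varphi(a)/\{1-\Phi(a)\}$, the first two of these tensors are

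$$u=\begin{pmatrix}\lambda_a\\ \lambda_b\end{pmatrix},\qquad M=\begin{pmatrix}a\lambda_a&\lambda_a\lambda_b\\ \lambda_a\lambda_b&b\lambda_b\end{pmatrix}.$$

Hence $\mathcal V_1=\operatorname{span}(u)$ and $\mathcal V_2=\operatorname{span}(u,Mu)$. The two vectors are parallel exactly when $\lambda_a(\lambda_a-a)=\lambda_b(\lambda_b-b)$. Since $a\mapsto\lambda_a(\lambda_a-a)$ is strictly increasing (Sampford, 1953), the critical sample size is $p^{3/4}$ whenever $a\ne b$.

If $a=b$, every $u_f(T)$ is unchanged by exchanging the two coordinates. Then $\dim\mathcal V_\infty=1$, and the critical sample size is $p$.

**Example 2.** Two indices already give every exponent $1-1/(2r)$ with $r\ge2$. Choose $\zeta:\mathbb R\to[-1,1]$ orthogonal to $H_0,\dots,H_{r-2}$, but not to $H_{r-1}$, under the normal law. Let

$$f(y|z)=\tfrac12+\tfrac y4\{\sin z_1+\zeta(z_1)\sin z_2\},\qquad y=\pm1 .$$

Then $\mathcal V_1$ is the first axis. If a root has $l$ branches whose vectors lie on that axis, the second coordinate of $u_f(T)$ is proportional to $E[\zeta(Z_1)H_l(Z_1)]$. So $\dim\mathcal V_{r-1}=1$, while a root with $r-1$ leaves gives $\dim\mathcal V_r=2$.

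**Example 3.** No tree shape can be omitted from Theorem 2.4. We adapt the parity construction of Cai, Fürer and Immerman (1992). Fix a tree $T$ with $k\ge2$ vertices and take one index $z_e$ for each edge. Let $Y$ take $2k$ values, labelled $(v,\sigma)$ with $v$ a vertex and $\sigma=\pm1$, and put

$$f_0(v,\sigma|z)=\frac1{2k}\Big\{1+\sigma\prod_{e\ni v}\operatorname{sign}(z_e)\Big\}.$$

Obtain $f_1$ by changing the sign of the product at one vertex $v_0$. Under both densities $Y$ is uniform.

Consider a tree $T'$ with at least two vertices. By multilinearity we may take its marks to be indicators of single values. Let $N_v$ count the marks that involve $v$. A nonzero term of the contraction assigns an index to each edge of $T'$. At a vertex marked with $v$, every $e\ni v$ must occur an odd number of times, and no other index may occur. Counting the ends of the edges with index $e=\{v,v'\}$ shows that $N_v+N_{v'}$ is even.

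If $T'$ separates $f_0$ and $f_1$, then $N_{v_0}$ is odd, so every $N_v$ is odd and $|T'|\ge k$. Equality forces each $v$ to occur once and $T'$ to be a copy of $T$. That copy has a single nonzero term, whose sign differs between the two densities. Thus $T$ is the only smallest separating shape.

## 4 Discussion and further research

The results determine the order of the critical sample size, but not the limiting power at that order. The tests use marks chosen for the given alternative. When the critical size is $p$, they also require an exhaustive search.

A known mean and nonsingular covariance matrix can be removed by standardization. The lower bounds remain valid when these are unknown, but we have not proved matching upper bounds in that case. Non-normal predictors and a growing number of indices are also left open.

## Appendix

For tensors, $U\cdot U'$ and $|U|$ are the Euclidean inner product and norm. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\nu$ for the $L^\nu$ norm, and $B_a$ for a column of $B$. Two standard facts are used.

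*Mehler's formula.* Let $F,G$ be square integrable under $N(0,I_d)$, with Hermite tensors $F_l=E[F(Z)H_l(Z)]$ and $G_l$. For frames $B,B'$ and $R=B^\tau B'$,

$$E[F(B^\tau X)G(B'^\tau X)]=\sum_{l\ge0}F_l\cdot R^{\otimes l}G_l/l!. \tag{A.1}$$

*Wilks' distribution* (Anderson, 2003, Section 8.4). If $B$ is a uniform frame and $P$ is a fixed projection of rank $b$, with $1\le b\le p-d$, then

$$\det(I-B^\tau PB)\ \overset{d}{=}\ \prod_{j=0}^{d-1}\operatorname{Beta}\Big(\frac{p-b-j}2,\frac b2\Big), \tag{A.2}$$

with independent factors.

### A.1 Proof of Theorem 2.1

**Proof.** If $f$ depends on $z$ only through a projection $Pz$, then (2.1) gives $A_l(\phi)=P^{\otimes l}A_l(\phi)$. So every $u_f(T)$ lies in the range of $P$. Next, $D_Bx=0$ exactly when $E[x^\tau X|Y]=0$ almost surely. This holds exactly when $x^\tau BA_1(\phi)=0$ for all $\phi$, which proves part 1.

The tensors of $f^{[r]}$ are $P_r^{\otimes l}A_l(\phi)$. By induction, $f$ and $f^{[r]}$ have the same vectors $u(T)$ for $|T|\le r$. A tree with at most $2r+1$ vertices has a centroid, a vertex whose branches each have at most $r$ vertices. Root the tree there and use (2.2). □

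### A.2 Proof of Theorem 2.2

**Proof.** Unbiasedness follows from independence of the blocks, (2.1) and $B^\tau B=I_d$. Every tensor $U$ satisfies $E(U\cdot H_l(X))^2\le l!|U|^2$. Hence $|E\hat A_v|\le C_k$, and the covariance operator of $\hat A_v$ is at most $(C_k/n)I$.

Expand $\hat W(T)-W_f(T)$ according to the nonempty set $S$ of vertices that carry $\hat A_v-E\hat A_v$ instead of $E\hat A_v$. The corresponding term is $U_S\cdot\bigotimes_{v\in S}(\hat A_v-E\hat A_v)$, with $U_S$ nonrandom.

The tensor $U_S$ contains one factor $I_p$ for each edge inside $S$, and there are at most $|S|-1$ such edges. Its other factors are contractions of the tensors $E\hat A_v$ along subtrees, which have bounded norm by the Cauchy–Schwarz inequality. The term therefore has second moment at most $C_kp^{|S|-1}/n^{|S|}$. Summing over $S$ proves the bound. □

### A.3 Proof of Theorem 2.3

The following lemma reduces the information in a whole sample to the effect of changing one observation. Its first step is a discrete analogue of the Skorokhod isometry. Averaging over the sample size is in the spirit of Montanari (2008).

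**Lemma A.1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. given a random parameter $B$. Let $s_i=s(\xi_i,B)$ be bounded, with $E[s_i|B]=0$. Put*

$$I_m=E\Big(E\Big[\sum_{i\le m}s_i\,\Big|\,\xi_1,\dots,\xi_m\Big]\Big)^2,\qquad J_m=E\big(E[s_1|\xi_1,\dots,\xi_m]\big)^2 .$$

*Then $I_n\le3nJ_{2n}$.*

**Proof.** For $m\ge2$ and $i=1,2$, put

$$a_i=E[s_i|\xi_1,\dots,\xi_m],\qquad b_i=E[s_i|\xi_i,\xi_3,\dots,\xi_m].$$

Since $s_i$ has mean zero given all the observations other than $\xi_i$, we have $Ea_1b_2=Ea_2b_1=0$. Given $(B,\xi_3,\dots,\xi_m)$, the variables $b_1$ and $b_2$ are i.i.d., so $Eb_1b_2\ge0$. Therefore

$$Ea_1a_2\le E(a_1-b_1)(a_2-b_2)\le E(a_1-b_1)^2=J_m-J_{m-1}.$$

As $I_m=mJ_m+m(m-1)Ea_1a_2$, it follows that

$$I_m/m\le mJ_m-(m-1)J_{m-1}.$$

This also holds for $m=1$, with $J_0=0$. The conditional expectations defining $I_m$ form a martingale, so $I_m$ is nondecreasing. Summing over $n\le m\le2n$ gives $I_n\log2\le2nJ_{2n}$. □

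**Proof of Theorem 2.3.** Steps 3.1–3.5 prove part 1. Steps 3.3 and 3.4 use the cavity method (Talagrand, 2011).

*Step 3.1. Aligning the two densities.* Discretize $Y$ along increasing finite partitions that generate the Borel sets. The hypothesis is preserved, and the total variation distances converge to the original one. Since our constants will not depend on the densities, we may assume that $Y$ takes finitely many values. Its probabilities $g(y)>0$ are the same under both densities, by the one-vertex trees.

Let $r=\lfloor(k-1)/2\rfloor$. By (2.2), the families $\{u_{f_0}(T)\}$ and $\{u_{f_1}(T)\}$ with $|T|\le r$ have the same inner products. After replacing $f_1$ by an equivalent density, which leaves $Q_{f_1}$ unchanged, the two families coincide. So do the spaces $\mathcal V_1,\dots,\mathcal V_r$.

Choose an orthonormal basis $e_1,\dots,e_d$ adapted to these spaces. Set $w_a=j$ if $e_a\in\mathcal V_j\cap\mathcal V_{j-1}^\perp$ with $j\le r$, and $w_a=r+1$ if $e_a\perp\mathcal V_r$. Note that $r<k/2\le r+1$, and put $\bar w_a=\min(w_a,k/2)$. For any weight vector $\omega$, write $\omega(\alpha)=\sum_a\alpha_a\omega_a$.

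Let $c^i_\alpha(y)=E_{f_i}[H_\alpha(Z)|Y=y]$. We claim that

$$c^0_{\alpha+e_a}=c^1_{\alpha+e_a}=0\quad\text{if }w(\alpha)+1<w_a, \tag{A.3}$$

$$c^0_\alpha=c^1_\alpha\quad\text{if }\bar w(\alpha)<k-1. \tag{A.4}$$

Each $e_b\in\mathcal V_r$ is a linear combination of vectors $u(T)$ with $|T|\le w_b$, with the same coefficients for both densities. In (A.3), inserting the basis vectors listed by $\alpha$ into $A_{|\alpha|+1}(\phi)$ therefore gives an element of $\mathcal V_{w(\alpha)+1}$, which is orthogonal to $e_a$. Since $\phi$ is arbitrary, (A.3) follows.

For (A.4), count with multiplicity the coordinates in $\alpha$ that are orthogonal to $\mathcal V_r$.

- If there are none, $E[\phi(Y)H_\alpha(Z)]$ is a common linear combination of values of trees with at most $w(\alpha)+1<k$ vertices.
- If there is one, write $\alpha=\alpha'+e_a$ with $e_a\perp\mathcal V_r$. Then $w(\alpha')+1<k/2\le w_a$, and (A.3) applies.
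- Two or more would give $\bar w(\alpha)\ge k$, which is excluded.

*Step 3.2. The posterior distribution.* Fix $0<t<1$ and let $f_t=(1-t)f_0+tf_1$. This density has marginal $g$ and also satisfies (A.3). Draw a uniform frame $B$ and then observations $\xi_i=(X_i,Y_i)$ from $f_t$.

Put $\theta=p^{-1/k}$ and consider sample sizes $0\le m\le p\theta$. Constants below depend only on $d$, $k$ and the orders of the moments involved, and $p$ is large in terms of these. A quantity is *negligible* if it is $O(p^{-c})$ for every $c$, with the same uniformity.

Write $\langle\cdot\rangle_m$ for the posterior expectation given $\xi_1,\dots,\xi_m$. Let $B'$ be a posterior draw, independent of $B$ given these data, and put $R=R^{(m)}=B^\tau B'$. Let $\Pi$ be the projection onto the span of $X_1,\dots,X_m$. We use two properties.

(a) Each of $B$ and $B'$ is uniform and independent of $X_1,\dots,X_m$.

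(b) The posterior is invariant under orthogonal maps that fix $X_1,\dots,X_m$.

They give, respectively,

$$\big\||\Pi B_a|^2\big\|_\nu\le C\theta,\qquad \|B_a^\tau(I-\Pi)B'_b\|_\nu\le Cp^{-1/2}. \tag{A.5}$$

Call $\omega\in[1,\infty)^d$ *admissible* if $\|R^{(m)}_{aa}\|_\nu\le C\theta^{\omega_a}$ for all $a$, $\nu$ and $m\le p\theta$. By (A.5) and $p^{-1/2}\le\theta$, the vector $(1,\dots,1)$ is admissible. For even $\nu$,

$$ER_{ab}^\nu=E\big[\langle B_a^{\otimes\nu}\rangle_m\cdot\langle B_b^{\otimes\nu}\rangle_m\big]\le(ER_{aa}^\nu\,ER_{bb}^\nu)^{1/2}.$$

So for admissible $\omega$ we can write

$$R=\Theta\tilde R\Theta,\qquad\Theta=\operatorname{diag}(\theta^{\omega_a/2}), \tag{A.6}$$

where $\|\tilde R\|$ has bounded moments of each order.

Next, let $P$ project onto an $(m+d)$-dimensional space, determined by the data and $B'$, that contains $X_1,\dots,X_m$ and the columns of $B'$. Then $RR^\tau\le B^\tau PB$. By (b), the law of $B^\tau PB$ is unchanged if this space is replaced by one of the same dimension that contains the $X_i$ and depends only on them. By (a), formula (A.2) applies with $b=m+d$. Since $1-\|R\|^2\ge\det(I-B^\tau PB)$, we obtain

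$$\big\|(1-\|R\|)^{-1}\big\|_\nu\le C. \tag{A.7}$$

The same argument with any estimated frame $\hat B$ in place of $B'$ gives $E|B^\tau\hat B|^2\le d(m+d)/p$ for every $m$. This justifies the statement in Section 1 that no direction can be estimated.

*Step 3.3. Adding one observation.* For a function $\psi(y,z)$, put $\psi_\alpha(y)=E_{f_t}[\psi(Y,Z)H_\alpha(Z)|Y=y]$. Let $\omega$ be admissible and $\kappa\le k$, and suppose that

$$E\psi(Y,Z)^4\le\Lambda^2,\qquad E\psi_\alpha(Y)^2\le\Lambda(1+|\alpha|)\alpha!,\qquad\psi_\alpha=0\ \text{ if }\omega(\alpha)<\kappa .$$

We show that, for fixed $j\ge0$ and $1\le m\le p\theta$,

$$E\big|\langle\psi(Y_m,B^\tau X_m)B_a^{\otimes j}\rangle_m\big|^2\le C\Lambda\big\{\theta^\kappa\|R^{(m-1)}_{aa}\|_{j+1}^{\,j}+\varepsilon_p\big\}, \tag{A.8}$$

with $\varepsilon_p$ negligible. In this step $\Pi$ and $R$ refer to the first $m-1$ observations.

Let $P_*$ be the law under which $X_m\sim N(0,I_p)$ and $Y_m\sim g$ are independent of each other and of $(B,\xi_1,\dots,\xi_{m-1})$. Put $L=f_t(Y_m|B^\tau X_m)/g(Y_m)$, and let $\langle\cdot\rangle_{m-1}$ integrate over $B$ with $\xi_m$ held fixed. The true law of the data has density $\langle L\rangle_{m-1}$ with respect to $P_*$, and $\langle\,\cdot\,\rangle_m=\langle\,\cdot\,L\rangle_{m-1}/\langle L\rangle_{m-1}$.

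We first bound this denominator. Let $p'=p-m+1$, and let $G$ be the event that

$$\|B^\tau\Pi B\|,\qquad|B^\tau\Pi X_m|,\qquad\big||(I-\Pi)X_m|^2/p'-1\big|$$

are all at most $\theta^{1/4}$. Their $L^\nu$ norms are $O(\theta^{1/2})$, so $P_*(G^c)$ is negligible. By (b), under $P_*$ and given the data and $\Pi B$, the vector $B^\tau X_m$ is distributed as

$$B^\tau\Pi X_m+|(I-\Pi)X_m|\,(I-B^\tau\Pi B)^{1/2}\eta .$$

Here $\eta$ consists of $d$ coordinates of a uniform unit vector in $\mathbb R^{p'}$, and has density proportional to $(1-|\eta|^2)^{(p'-d-2)/2}$. On $G$, the conditional density of $B^\tau X_m$ is thus $\varphi(z)\{1+o(1)\}$ uniformly for $|z|\le\log p$. Consequently

$$\langle L\rangle_{m-1}\ge\tfrac12\,\langle I_G\rangle_{m-1}\,P_{f_t}(|Z|\le\log p\mid Y=y)\big|_{y=Y_m}.$$

By Markov's inequality, each of the last two factors is at least $1/2$ outside an event of negligible $P_*$-probability. Hence $\mathcal E=\{\langle L\rangle_{m-1}<1/8\}$ has negligible probability under $P_*$. The same holds under the true law, whose density is below $1/8$ on $\mathcal E$.

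By the Jensen and Cauchy–Schwarz inequalities, $\mathcal E$ contributes at most $\Lambda P(\mathcal E)^{1/2}$ to the left side of (A.8). By (A.1), its complement contributes at most

$$8E_*\big|\langle\psi LB_a^{\otimes j}\rangle_{m-1}\big|^2=8E[R_{aa}^j\,\Xi(R)],\qquad\Xi(R)=\sum_{l\ge0}\frac{E[\psi_l(Y)\cdot R^{\otimes l}\psi_l(Y)]}{l!}.$$

Here $\psi_l$ is the tensor with entries $\psi_\alpha$, $|\alpha|=l$, and the last expectation is over $Y$ only.

We have $E|\psi_l|^2/l!=\sum_{|\alpha|=l}E\psi_\alpha^2/\alpha!\le\Lambda(1+l)^d$, and similarly $E|\Theta^{\otimes l}\psi_l|^2/l!\le\Lambda\theta^\kappa(1+l)^d$. Use the second bound for $l<k$ and the first for $l\ge k$. This yields

$$|\Xi(R)|\le C\Lambda\big\{\theta^\kappa(1+\|\tilde R\|)^k+\|R\|^k(1-\|R\|)^{-d-1}\big\}.$$

Since $\|R\|\le\theta\|\tilde R\|$, (A.6) and (A.7) give $\|\Xi(R)\|_{j+1}\le C\Lambda\theta^\kappa$. Hölder's inequality now proves (A.8).

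*Step 3.4. The vector $\bar w$ is admissible.* We show by induction that $\omega^j=(\min(\bar w_a,j))_{a\le d}$ is admissible for $j\le r+1$. The case $j=1$ was settled in Step 3.2.

Suppose that $\omega^j$ is admissible and $j\le r$. Only coordinates $a$ with $w_a\ge j+1$ need a new bound. Take $\psi(y,z)=z_a$. If $\omega^j(\alpha)<j$, then all coordinates in $\alpha$ have weight below $j$. So $\alpha_a=0$ and $w(\alpha)+1<w_a$, and (A.3) gives $\psi_\alpha=0$. Also $EZ_a^4=3$ and $EZ_a^2H_\alpha^2=(2\alpha_a+1)\alpha!$. Thus (A.8) applies with $\Lambda=2$ and $\kappa=j$.

Fix an even $\nu$ and let $\rho=\max_{m\le p\theta}\|R^{(m)}_{aa}\|_\nu$. The tensor $M=\langle B_a^{\otimes\nu}\rangle_m$ satisfies $|M|\le1$. Letting matrices act on its first index, we have

$$ER_{aa}^\nu=E|M|^2=E|(I-\Pi)M|^2+E|\Pi M|^2 .$$

By (A.5), the first term is

$$E[R_{aa}^{\nu-1}B_a^\tau(I-\Pi)B_a']\le Cp^{-1/2}\rho^{\nu-1}.$$

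The second term vanishes if $m=0$. Otherwise, the smallest singular value of $(X_1,\dots,X_m)$ is at least $\sqrt p-\sqrt m-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence $\Pi\le(4/p)\sum_iX_iX_i^\tau$ outside an event of negligible probability. Exchangeability and (A.8) give

$$E|\Pi M|^2\le4\theta\,E\big|\langle(B_a^\tau X_m)B_a^{\otimes(\nu-1)}\rangle_m\big|^2+Cp^{-\nu}\le C\theta^{j+1}\rho^{\nu-1}+Cp^{-\nu}.$$

Taking the maximum over $m$, we find

$$\rho^\nu\le C(\theta^{j+1}+\theta^{k/2})\rho^{\nu-1}+Cp^{-\nu}.$$

So $\rho\le C\theta^{\min(j+1,\,k/2)}$, which completes the induction. Finally, $\omega^{r+1}=\bar w$.

*Step 3.5. Integrating along the path.* We may assume that $p$ is large and $2n\le p\theta$, since otherwise the bound is trivial. Let $\psi=(f_1-f_0)/f_t$, with $0/0=0$, and put $s_i=\psi(Y_i,B^\tau X_i)$. The score of the family $t\mapsto Q_{f_t}$ is $\langle\sum_{i\le n}s_i\rangle_n$. By Lemma A.1,

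$$\|Q_{f_0}-Q_{f_1}\|_{TV}\le\frac12\int_0^1I_n^{1/2}\,dt\le\frac12\int_0^1(3nJ_{2n})^{1/2}\,dt .$$

If $\sigma\sim\operatorname{Bernoulli}(t)$ is the mixture label, then $\psi(Y,Z)=E[\sigma-t|Y,Z]/\{t(1-t)\}$. Hence $E\psi^4\le\{t(1-t)\}^{-3}$. Moreover $\psi_\alpha=c^1_\alpha-c^0_\alpha$, so $E\psi_\alpha^2\le4\,\alpha!$.

By (A.4) and Step 3.4, we can apply (A.8) with $j=0$, $\omega=\bar w$, $\kappa=k-1$ and $\Lambda=\{t(1-t)\}^{-3/2}$. It gives

$$J_{2n}\le C\{t(1-t)\}^{-3/2}p^{-(1-1/k)} .$$

Since $\{t(1-t)\}^{-3/4}$ is integrable, part 1 follows.

*Step 3.6. Part 2.* Return to the original response. As in Step 3.1, arrange that $u_{f_0}(T)=u_{f_1}(T)$ for all $T$. Split $Z=(Z',Z'')$ along the common space $\mathcal V_\infty$ and its complement.

For bounded $\phi$, the Hermite coefficients of $E[\phi(Y)|Z']$ are common linear combinations of tree values. So $f_0^{[\infty]}=f_1^{[\infty]}$. The Hermite coefficients of $E[\phi(Y)Z''|Z']$ vanish, as in (A.3). So $E[Z''|Y,Z']=0$ under both densities.

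It remains to compare $f_i$ with $f_i^{[\infty]}$. We use a standard second moment argument (Mondelli and Montanari, 2019). Reveal the columns of $B$ that define $Z'$, and regard $(Y,Z')$ as the response. We are then comparing independence with an index model whose first inverse moment vanishes, in $p-\dim\mathcal V_\infty$ predictors. If $Z''$ is empty, there is nothing to prove.

Otherwise discretize this response as before. By (A.1), the $\chi^2$ divergence satisfies $1+\chi^2=E\,\Xi_0(R)^n$. Here $R$ is formed from two independent uniform frames, and

$$0\le\Xi_0(R)\le1+\sum_{l\ge2}\binom{l+d-1}{l}\|R\|^l\le(1-\|R\|^2)^{-C}\le\det(I-RR^\tau)^{-C}.$$

For fixed $b$, $a\to\infty$ and $x=o(a)$,

$$E\operatorname{Beta}(a,b)^{-x}=\frac{\Gamma(a-x)\Gamma(a+b)}{\Gamma(a)\Gamma(a+b-x)}\to1 .$$

By (A.2), $\chi^2\to0$ when $n=o(p)$, uniformly over discretizations. □

### A.4 Proof of Theorem 2.4

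**Proof.** The risk is at least $1-\|Q_{f_0}-Q_{f_1}\|_{TV}$. So Theorem 2.3 gives the lower bound, which is vacuous for $k=1$. For finite $k$, apply Theorem 2.2 to a separating tree and choose the density whose value is nearer to $\hat W(T)$.

For $k=\infty$ we use the following observation. Let $\mu$ be the law of $(Z,Y)$ under the alternative. Suppose that a weakly closed set $\mathcal K$, with $\mu\notin\mathcal K$, contains the null law of $(U^\tau X,Y)$ for every $p$ and every frame $U$. Then the risk tends to zero when $n/p\to\infty$.

To see this, choose $\delta>0$ and finitely many bounded Lipschitz functions such that each law in $\mathcal K$ differs from $\mu$ by more than $3\delta$ on one of them. Take a net of frames of size $e^{Cp}$, fine enough that replacing $B$ by its nearest net point changes these expectations by at most $\delta$. Reject if, at some net point $U$, all the sample means computed from $(U^\tau X_i,Y_i)$ are within $2\delta$ of their values under $\mu$. By Hoeffding's inequality, both errors are at most $Ce^{Cp-cn}$.

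Now let $\mu_i$ be the law of $(Z,Y)$ under $f_i$. Let $\mathcal K_i$ consist of the laws, under $f_i$, of

$$(RZ+(I-RR^\tau)^{1/2}N,\ Y),\qquad\|R\|\le1,$$

where $N$ is an independent standard normal vector. This set is compact and contains the law of $(U^\tau X,Y)$ for every $U$. Its members have tensors $R^{\otimes l}A^i_l(\phi)$. It suffices to show that $\mu_1\notin\mathcal K_0$ or $\mu_0\notin\mathcal K_1$.

If both inclusions held, some contraction $R$ would satisfy $A^1_l(\phi)=R^{\otimes l}A^0_l(\phi)$ and $|A^1_l(\phi)|=|A^0_l(\phi)|$ for all $l$ and $\phi$. Write $R=OS$, with $O$ orthogonal and $0\le S\le I$. Equality of norms forces $S^{\otimes l}A^0_l(\phi)=A^0_l(\phi)$. Hence $A^1_l(\phi)=O^{\otimes l}A^0_l(\phi)$. By completeness of the Hermite polynomials, $f_0$ and $f_1$ would be equivalent. □

### A.5 Proof of Theorem 2.5

**Proof.** Let $r$ be finite. The density $f^{[r-1]}$ belongs to the null hypothesis. By Theorem 2.1, it agrees with $f$ on trees with fewer than $2r$ vertices. Theorem 2.3 with $k=2r$ gives the lower bound.

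For the upper bound, choose rooted trees $T_0,\dots,T_{d_0}$, each with at most $r$ vertices, whose vectors $u_f(T_i)$ are linearly independent. By (2.2), the matrix with entries $W(T_i\sim T_j)$ is positive definite under $f$. By Theorem 2.1, it is singular under every null density. Theorem 2.2 provides a symmetric estimate that is uniformly consistent when $n/p^{1-1/(2r)}\to\infty$. Reject when its smallest eigenvalue exceeds half the value under $f$.

Let $r=\infty$. Then $f^{[\infty]}$ belongs to the null hypothesis, and part 2 of Theorem 2.3 gives the lower bound.

For the upper bound, let $\mathcal K$ be the set of laws of $(Z,Y)$ with $Z\sim N(0,I_d)$ under which $(I-P)Z$ is independent of $(PZ,Y)$ for some projection $P$ of rank $d_0$. This set is weakly closed, because such projections form a compact set and independence passes to weak limits. It does not contain the law given by $f$. Under a null model with a $p\times d_0$ frame $B_0$, it contains the law of $(U^\tau X,Y)$: take $P$ whose range contains the columns of $U^\tau B_0$. The observation in Section A.4 completes the proof. □
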